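\documentclass[10pt,leqno]{amsart}
\usepackage{amsfonts,amssymb,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}

\title[Global Optimality in Switching Point Optimization]
{Global Optimality of Stationary Points in Regularized Switching Point
Optimization for Nearly Attainable Parabolic Tracking Problems}
\author{Claude}
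\date{Autonomous unpublished manuscript}
\subjclass[2010]{49K20, 49M37, 90C26, 90C30}
\keywords{Switching point optimization, global optimality, Tikhonov
regularization, proximal gradient method}

\begin{abstract}
We study tracking problems for parabolic equations with symmetric principal
part and a nonlinearity with small Lipschitz constant. The source runs
periodically through finitely many form functions, and the $n$ switching
points are the unknowns. We add a Tikhonov term with parameter $\beta$,
centered at equidistant points. If the desired state lies within uniform
distance $\rho$ of the state of some relaxed control and
$C(1/n+\rho)\le\beta\le1$, then the resulting problem, which is in general
non-convex, has exactly one stationary point. The proximal gradient method
approximates this global minimizer from any initial value in polynomially many
iterations. The threshold for $\beta$ is sharp up to a constant factor. For
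linear equations with regular data and $\beta$ of order $1/n$, every
stationary point is within $O(n^{-2})$ of the unregularized optimal value,
whether or not the desired state is attainable. If the desired state is
generated by finitely many switchings between extremal form functions and $n$
is large, a second local run without the Tikhonov term converges to the exact
global optimum. The same holds for linear on/off problems with regular data
whenever the relaxed problem has a bang-bang solution with finitely many
switchings.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks when a local method solves a switching point optimization
problem globally. The state $y$ is determined by
\begin{equation}\label{eq:state}
 y'+Ay+f(y)=u_\tau:=\sum_{i=1}^{n-1}\chi_{[\tau_i,\tau_{i+1})}\,\psi_i
 \quad\text{in }(0,T),\qquad y(0)=y_0,
\end{equation}
where the form functions $\psi_i$ run periodically through a finite set
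$\Phi$. The case $\Phi=\{0,\varphi\}$ describes an on/off switch. The
switching points belong to
$\PP:=\{\tau\in\R^n\colon 0\le\tau_1\le\dots\le\tau_n\le T\}$, and we consider
\begin{equation}\tag{P$_\beta$}\label{eq:P}
 \min_{\tau\in\PP}\;\JJ_\beta(\tau):=
 \frac12\|y-y_d\|_{L^2(0,T;H)}^2+\frac\beta2\,|\tau-\tau^d|_2^2
\end{equation}
with $\beta\ge0$ and reference points $\tau^d\in\PP$. By $h$ we denote the
mesh size of the partition of $[0,T]$ given by $\tau^d$, so that $h=T/(n+1)$
for equidistant points. Controls with values in $\conv\Phi$ are called
\emph{relaxed}. We work in a Hilbert space setting with symmetric $A$ and
with a bound on the Lipschitz constant of $f$, see Section~\ref{sec:assus}.

Buchheim, Meyer, and Musalatov \cite{BMM} proved that objectives of this kind
are continuously differentiable and that the accumulation points of a
proximal gradient method are stationary. In their experiments, the equation
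is linear, $\beta=0$, and $y_d$ is attainable. Even so, most runs miss the
global minimizer. They go on to describe the convex hull of the feasible
switching functions, and they question whether switching points are suitable
variables for global optimization.

We show that they become suitable once a Tikhonov term of size $1/n$ is
present. Our results are the following.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item Let $y_d$ be within distance $\rho$ in $L^\infty(0,T;H)$ of the state of
some relaxed control. If $C_*(h+\rho)\le\beta\le1$, then \eqref{eq:P} has
\emph{exactly one stationary point} (Theorem~\ref{thm:unique}). The constant
$C_*$ is independent of $n$, $\tau^d$, and $y_d$. The algorithm of \cite{BMM},
without any change and from any initial value, solves \eqref{eq:P} globally up
to $\varepsilon$ in $O(n^6+n^3\log(1/\varepsilon))$ iterations.
\item This threshold is sharp: for $0<\beta\le c_*(h+\rho)$, non-global local
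minimizers can occur (Theorem~\ref{thm:sharp}). It is not a convexity
threshold, since convexity can require $\beta$ to be of order one even if
$\rho=0$ (Example~\ref{ex:half}).
\item For $f=0$ and regular $y_0$ and $y_d$, attainability is not needed for
near-optimality. With $\beta=h$, \emph{every} stationary point is within
$O(h^2)$ of the relaxed optimal value, and hence of the optimal value of
(P$_0$) (Theorem~\ref{thm:all}). In general, no control with $n$ switchings
is closer than order $n^{-2}$ to the relaxed value.
\item Let $y_d$ be generated by a step function with $K$ pieces of length at
least $\ell$, whose values are vertices of $\conv\Phi$. If
$n\ge CK^{1/3}/\ell$, then a run with $\beta=C_*h$ and equidistant $\tau^d$,
followed by a run with $\beta=0$, yields the \emph{exact} global optimum of
(P$_0$) (Corollary~\ref{cor:exact}). For linear on/off problems with regular
data, it suffices that the relaxed problem is solved by such a step function
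and that $n\ell^{3/2}$ is large. No transversality or second-order condition
is required.
\end{enumerate}
We make no claim of exactness for (P$_0$) when the bound on the number of
switchings is binding.

We next relate these results to the literature. Derivatives with respect to
switching times are studied in \cite{EWA06} for ODEs and in \cite{RH16,BMM}
for PDEs. They lead to stationary points. Stronger guarantees have been
obtained by leaving the space of switching points. Mode insertion methods
\cite{WE11,CM17} alter the mode sequence during the iteration. Rounding
methods \cite{SBD12,HS13} start from a relaxed solution and approximate its
state up to an error of the order of the mesh size. The branch-and-bound
algorithm of \cite{BGM} is global and rests on convex hulls, for which extended
formulations are given in \cite{Buc,BMM}. Result (1) is not a consequence of
such a convexification, which can have a positive gap in the range where (1)
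applies (Example~\ref{ex:half}).

For the equation $y'=u_\tau$, problem (P$_0$) is a free-knot spline problem.
Non-optimal stationary points are a classical obstacle there \cite{Jup75}, and
Lindstrom \cite{Lin99} proposed penalizing the deviation from equidistant
knots. The problem also resembles the training of the breakpoints of a
shallow neural network. Gentile and Welper \cite{GW22} and Marion and Berthier
\cite{MB23} bound the error along gradient flows from random initial values.
Our statements concern all stationary points and thus do not depend on the
algorithm. That regularization can remove parasitic minima of least squares
problems is a theme of \cite{Cha09}, and that a small adjoint state certifies
global optimality is the idea of \cite{ADH16}. We use a certificate of this
type. The main work is to show that it holds at every stationary point, down
to the optimal order of $\beta$. We are not aware of an earlier result of this
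kind for switching times.

Section~\ref{sec:assus} contains the assumptions. In Section~\ref{sec:kkt}, we
extract two estimates from the optimality system. The first bounds the
violation of the minimum principle in terms of the Lipschitz constant of the
adjoint state, and the second goes in the opposite direction. They are
combined in Section~\ref{sec:global}. Section~\ref{sec:zero} treats $\beta=0$,
and Section~\ref{sec:sharp} gives the counterexamples. Two auxiliary lemmas
are proved in the appendix.

\section{Notation, Standing Assumptions, and Basic Estimates}\label{sec:assus}

\begin{assumption}[Spaces]
$V\hookrightarrow H\hookrightarrow V^*$ is a Gelfand triple of separable real
Hilbert spaces. The inner product and norm of $H$ are $(\cdot,\cdot)$ and
$|\cdot|$. The operator $A\in L(V,V^*)$ is symmetric and coercive, and
$\lambda>0$ satisfies $\langle Av,v\rangle\ge\lambda|v|^2$ for all $v\in V$.
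\end{assumption}

\begin{assumption}[Nonlinearity]\label{assu:f}
The map $f\colon H\to H$ is G\^ateaux-differentiable with
$\|f'(y)\|_{L(H,H)}\le L_f<\lambda/3$ for all $y\in H$. There is a constant
$K_f$ with
\[
 |(f'(y_1)-f'(y_2))v|\le K_f\|y_1-y_2\|_V\|v\|_V
 \quad\forall\,y_1,y_2,v\in V.
\]
\end{assumption}

For the Dirichlet Laplacian on the unit square, we have $\lambda=2\pi^2$.
The Nemyzki operators of $\sin$ and $\arctan$ considered in \cite{BMM} are then
admitted.

\begin{assumption}[Data and form functions]
We have $y_0\in H$ and $y_d\in L^\infty(0,T;H)$. The set
$\Phi=\{\varphi_0,\dots,\varphi_{m-1}\}\subset V$ has $m\ge2$ elements,
$\varphi_0=0$, $n$ is a positive multiple of $m$, and
$\psi_i=\varphi_{i\bmod m}$ for $i=0,\dots,n$.
\end{assumption}

Generic positive constants $c,C$ depend only on $T,V,H,A,f,\Phi$. Constants
$\widehat C$ may also depend on $y_0$ and $y_d$. None of them depends on $n$,
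$\beta$, or $\tau^d$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the
norms of $L^2(0,T;H)$ and $L^\infty(0,T;H)$.

For $\tau\in\PP$, put $\tau_0:=0$ and $\tau_{n+1}:=T$. We call
$[\tau_i,\tau_{i+1}]$ the $i$-th \emph{cell}, and we call it \emph{proper} if
it has positive length. The largest cell length is $h(\tau)$, and
$h:=h(\tau^d)\ge T/(n+1)$.

Let $\UU$ be the set of measurable functions $u\colon(0,T)\to\conv\Phi$. For
$u\in\UU$, let $y_u$ solve \eqref{eq:state} with right-hand side $u$, and set
$J(u):=\frac12\|y_u-y_d\|^2$. The adjoint state is given by
\[
 -p_u'+Ap_u+f'(y_u)^*p_u=y_u-y_d,\qquad p_u(T)=0.
\]
We only need its orthogonal projection $q_u:=\Pi_Ep_u$ onto
$E:=\operatorname{span}\Phi\subset H$.

\begin{lemma}\label{lem:pde}
Let $u,v\in\UU$, $e:=y_u-y_v$, and $W(t):=\int_0^t(u-v)$. Then
\begin{gather}
 \|e-W\|_\infty+\|e\|_{L^2(0,T;V)}\le C\|W\|,\qquad \|W\|\le C\|e\|,
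 \label{eq:eW}\\
 \|q_u'+\Pi_E(y_u-y_d)\|_\infty\le C\|y_u-y_d\|,\label{eq:qprime}\\
 \int_0^T(q_u,u-v)\dt\ge c\|e\|^2-C\|y_v-y_d\|^2,\label{eq:cone}\\
 \Big|J(v)-J(u)-\int_0^T(q_u,v-u)\dt-\tfrac12\|e\|^2\Big|
 \le C\|y_u-y_d\|\,\|e\|^2,\label{eq:taylor}\\
 \|q_u-q_v\|_\infty\le C(1+\|y_v-y_d\|)\|W\|.\label{eq:qlip}
\end{gather}
If $f=0$, the left-hand side of \eqref{eq:taylor} vanishes. If
\begin{equation}\tag{R}\label{eq:R}
 f=0,\qquad y_0\in V,\qquad y_d\colon[0,T]\to V\text{ is Lipschitz continuous},
\end{equation}
then $\|q_u''\|_\infty\le\widehat C$ for all $u\in\UU$.
\end{lemma}

The proof is in Appendix~\ref{app:pde}. We abbreviate $y_\tau:=y_{u_\tau}$ and
$q_\tau:=q_{u_\tau}$, and we set
\[
 g_i(\tau):=(\psi_{i-1}-\psi_i,q_\tau(\tau_i)),\qquad i=1,\dots,n.
\]
Since $u_\tau=\sum_{i=1}^n(\psi_i-\psi_{i-1})\chi_{[\tau_i,T]}$, all
$\sigma,\tau\in\PP$ satisfy
\begin{equation}\label{eq:lin}
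 \Big|\int_0^T(q_\tau,u_\sigma-u_\tau)\dt-g(\tau)\cdot(\sigma-\tau)\Big|
 \le C\|q_\tau'\|_\infty|\sigma-\tau|_2^2
\end{equation}
and $\|u_\sigma-u_\tau\|_{L^1}\le C\sqrt n\,|\sigma-\tau|_2$. With
\eqref{eq:taylor}, this gives the formula
$\nabla\JJ_\beta(\tau)=g(\tau)+\beta(\tau-\tau^d)$ of \cite{BMM}. By
\eqref{eq:qprime} and \eqref{eq:qlip},
\begin{equation}\label{eq:glip}
 |g(\sigma)-g(\tau)|_2\le
 Cn\Big(1+\sup_{u\in\UU}\|y_u-y_d\|_\infty\Big)|\sigma-\tau|_2 .
\end{equation}

\begin{definition}
Given $\xi\in\R^n$, a point $\tau\in\PP$ is \emph{$\xi$-stationary} for
\eqref{eq:P} if $(\nabla\JJ_\beta(\tau)-\xi)\cdot(\sigma-\tau)\ge0$ for all
$\sigma\in\PP$. It is \emph{stationary} if this holds with $\xi=0$.
\end{definition}

\section{Analysis of the Optimality System}\label{sec:kkt}

\subsection{Location of the Switching Points}

In this subsection, $\tau$ is $\xi$-stationary with $|\xi|_\infty\le\beta h$.
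We set $q:=q_\tau$ and
\[
 \Lambda:=\|q'\|_\infty,\qquad d:=\max\{h,|\tau-\tau^d|_\infty\},\qquad
 F_i:=\beta(\tau_i-\tau_i^d)-\xi_i .
\]
Then $|F_i|\le2\beta d$, and every cell of $\tau$ has length at most $3d$. Let
\[
 \omega_i(t):=(\psi_i,q(t)),\qquad \omega(t):=(u_\tau(t),q(t)).
\]
There are multipliers $\pi_0,\dots,\pi_n\ge0$, vanishing for proper cells,
such that
\begin{equation}\label{eq:kkt}
 g_i(\tau)+F_i=\pi_{i-1}-\pi_i,\qquad i=1,\dots,n.
\end{equation}
On the $i$-th cell, define $M_i:=\omega_i-\pi_i$. The optimality system then
takes the form
\begin{equation}\label{eq:M}
 M_i(\tau_i)-M_{i-1}(\tau_i)=F_i,\qquad M_i\le\omega_i,\qquad
 M_i=\omega_i\ \text{ on proper cells}.
\end{equation}

\begin{lemma}\label{lem:defect}
If $t$ lies in the cells $k$ and $l$, then
\begin{equation}\label{eq:shared}
 M_k(t)\le\omega_l(t)+2m\beta d .
\end{equation}
In particular, every jump of $\omega$ in $(0,T)$ has modulus at most
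$2m\beta d$. Moreover,
\begin{equation}\label{eq:defect}
 (u_\tau(t)-\varphi,q(t))\le C(\beta+\Lambda)d
 \quad\text{for all }\varphi\in\Phi\text{ and almost all }t.
\end{equation}
\end{lemma}

\begin{proof}
All cells between $k$ and $l$ contain $t$. Choose $j$ between $k$ and $l$ with
$j\equiv l\pmod m$ and $|j-k|<m$. Then \eqref{eq:M} gives
$M_k(t)\le M_j(t)+2m\beta d\le\omega_l(t)+2m\beta d$. Applying this to two
adjacent proper cells, in both orders, bounds the jumps.

Now let $t$ be interior to a proper cell $i$. Choose $j\in\{0,\dots,n\}$ with
$\psi_j=\varphi$ and $|j-i|<m$. Following \eqref{eq:M} from cell $i$ to cell
$j$, we find
\[
 \omega(t)\le M_j(\tau_j)+C(\beta+\Lambda)d
 \le\omega_j(\tau_j)+C(\beta+\Lambda)d .
\]
Since $|t-\tau_j|\le Cd$, this proves \eqref{eq:defect}.
\end{proof}

\begin{lemma}\label{lem:disp}
Let $\beta>0$. Then $d\le Ch(1+\Lambda/\beta)$. If
$\Gamma:=\|q''\|_\infty$ is finite, then also $d\le Ch(1+\Gamma h/\beta)$.
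\end{lemma}

\begin{proof}
Let $N$ be an integer, to be chosen below in dependence on $\Phi$ only. We may
assume $d\ge2Nh$. We may also assume $\tau_i-\tau^d_i=d$ for some $i$, because
\eqref{eq:M} keeps its form when time and the order of the indices are
reversed. Take the smallest such $i$. Then
$\tau_{i-1}<\tau^d_{i-1}+d\le\tau_i$, so cell $i-1$ is proper. For $j\ge i$,
we have
\[
 \tau_j-\tau_j^d\ge d-(j-i)h,\qquad \tau_j\le\tau_j^d+d\le\tau_i+(j-i)h .
\]
The case $j=n+1$ shows that $k:=i+N-1\le n$. We obtain
\begin{equation}\label{eq:run}
 \sum_{j=i}^kF_j\ge\tfrac12N\beta d,\qquad \tau_k-\tau_i\le Nh .
\end{equation}

For the first claim, let $N=m$. Then $\sum_{j=i}^k(\psi_{j-1}-\psi_j)=0$.
Summing \eqref{eq:kkt} and using $\pi_{i-1}=0$ gives
\[
 \sum_{j=i}^kF_j\le-\sum_{j=i}^k(\psi_{j-1}-\psi_j,q(\tau_j)-q(\tau_i))
 \le C\Lambda h,
\]
and the claim follows from \eqref{eq:run}.

For the second claim, we sum \eqref{eq:M} and use
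$M_{i-1}(\tau_i)=\omega(\tau_i-)$ as well as
$M_k(\tau_k)\le\omega(\tau_k-)+2m\beta d$. This yields
$\sum_{j=i}^kF_j\le2m\beta d+\Sigma$, where $\Sigma$ is the signed sum of the
jumps of $\omega$ in $[\tau_i,\tau_k)$. We bound $\Sigma$ independently of the
number of jumps.

Let $l_a$ be the tangent of $\omega_a$ at $\tau_i$, $a=0,\dots,m-1$. At time
$t$, join $a$ and $b$ by an edge if
\[
 |l_a(t)-l_b(t)|\le\kappa:=C(\beta d+\Gamma N^2h^2).
\]
For suitable $C$, Lemma~\ref{lem:defect} shows that every jump of $u_\tau$ in
$[\tau_i,\tau_k)$ follows an edge. After removing at most $m^2$ points, each
contributing at most $\kappa$ to $\Sigma$, we are left with at most $m^2$ open
intervals on which the graph is constant.

On such an interval $I$, the control stays in one connected component. For
$a,b$ in this component, $|l_a-l_b|\le m\kappa$ on $I$, and hence
$|l_a'-l_b'|\le2m\kappa/|I|$. Thus $\omega-\omega_b$ is bounded by $C\kappa$ on
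$I$, and its piecewise derivative has $L^1(I)$-norm at most $C\kappa$. The
signed sum of its jumps is therefore at most $C\kappa$. Altogether,
\[
 \tfrac12N\beta d\le C_1(\beta d+\Gamma N^2h^2)
\]
with $C_1$ independent of $N$. The choice $N=\lceil4C_1\rceil$ completes the
proof.
\end{proof}

\subsection{An Estimate in the Maximum Norm}

By \eqref{eq:cone}, a violation of the minimum principle by $\delta$ leads to
an $L^2$-error of order $\sqrt\delta$. Interpolation would only give order
$\delta^{1/3}$ in the maximum norm, which does not suffice for the sharp
threshold. We show that there is in fact no loss. This requires a norm adapted
to $\Phi$, in the spirit of the convex sets used by Dupuis and Ishii
\cite{DI91} for the Skorokhod problem. It is constructed in
Appendix~\ref{app:norm}.

\begin{lemma}\label{lem:norm}
Let $\Phi$ be a finite subset of a Euclidean space $E\ne\{0\}$. There are
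$\eta\in(0,1)$ and a compact set $\NN\subset E$ such that
$\Theta(x):=\max_{\nu\in\NN}(\nu,x)$ is a norm with
$|x|\le\Theta(x)\le2|x|$ and the following property. If $x\neq0$,
$\nu\in\NN$, $(\nu,x)\ge(1-\eta)\Theta(x)$, and $z\in\Phi-\Phi$, then
\[
 (\nu,z)>0\quad\Longrightarrow\quad
 (\nu,z)\ge\eta\ \text{ and }\ (x,z)\ge\eta\,\Theta(x).
\]
\end{lemma}

\begin{lemma}\label{lem:max}
Let $q,W\colon[0,T]\to E$ be Lipschitz continuous with $W(0)=0$ and $q(T)=0$.
Suppose that there are $r,\delta\ge0$ and measurable functions $u$ and $v$,
with values in $\Phi$ and $\conv\Phi$ respectively, such that almost everywhere
\begin{equation}\label{eq:sys}
 |q'+W|\le r,\qquad W'=u-v,\qquad
 (u-\varphi,q)\le\delta\quad\forall\,\varphi\in\Phi .
\end{equation}
Then $\|W\|_\infty\le C(r+\sqrt\delta)$.
\end{lemma}

\begin{proof}
We may assume $\delta>0$. We prove the following local statement for all
finite sets $\Phi\subset E$, by induction on $\dim E$. Let \eqref{eq:sys} hold
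on $I=[t_0-L,t_1]$, where either $t_1=t_0+L$, or $t_0\le t_1\le t_0+L$ and
$q(t_1)=0$. Then
\begin{equation}\label{eq:local}
 |W(t_0)|\le C\big(r+\sqrt\delta+L^{-1}\max\nolimits_I|q|\big).
\end{equation}
To deduce the lemma, extend the functions to $t<0$ by $q=q(0)$ and $W=0$, with
$u=v$ a minimizer of $(\cdot,q(0))$ on $\Phi$, and let $L\to\infty$.

The case $\dim E=0$ is trivial. Otherwise, let $B$ be the bracket in
\eqref{eq:local} multiplied by a constant so large that $B\ge10r/\eta$ and
$BL\ge4\max_I\Theta(q)$. Call $\nu\in\NN$ \emph{admissible} at $t$ if
\[
 \Theta(q(t))>\delta/\eta\quad\text{and}\quad
 (\nu,q(t))\ge(1-\eta)\Theta(q(t)),
\]
and \emph{maximal} if in addition $(\nu,q(t))=\Theta(q(t))$. By
Lemma~\ref{lem:norm} and \eqref{eq:sys}, $u(t)$ minimizes $(\nu,\cdot)$ on
$\Phi$ at almost all times at which $\nu$ is admissible. Hence
\begin{equation}\label{eq:mono}
 -(\nu,W)\text{ is non-decreasing as long as $\nu$ is admissible.}
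\end{equation}

\emph{Step 1: Fast growth of $\Theta(q)$ persists.}
Suppose that $\nu_0$ is maximal at $s_0$ and $-(\nu_0,W(s_0))\ge B$. We claim
that
\begin{equation}\label{eq:escape}
 \Theta(q(t))\ge\Theta(q(s_0))+\tfrac12B(t-s_0)\quad\text{on }[s_0,t_1].
\end{equation}
While $\nu_0$ is admissible, \eqref{eq:mono} gives
$(\nu_0,q')\ge B-2r\ge B/2$. Thus \eqref{eq:escape} holds up to the first time
$s_1$ at which $(\nu_0,q)=(1-\eta)\Theta(q)$. If there is no such time, we are
done.

Otherwise, let $\nu_1$ be maximal at $s_1$. The function
$((1-\eta/2)\nu_1-\nu_0,q)$ is negative at $s_0$ and positive at $s_1$. Let
$s'$ be its last zero before $s_1$. On $[s',s_1]$, we have
$(\nu_1,q)\ge(\nu_0,q)$, so $\nu_1$ is admissible there. On a subset of
$(s',s_1)$ of positive measure, the function has positive derivative, and there
\[
 -(\nu_1,W)\ge\frac{B-2r}{1-\eta/2}-2r\ge B .
\]
By \eqref{eq:mono}, $-(\nu_1,W(s_1))\ge B$, and we can repeat the argument from
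$s_1$. In round $j$, the function $\Theta(q)-(\nu_j,q)$ grows from $0$ to at
least $\delta$. Since $q$ is Lipschitz continuous, finitely many rounds
reach $t_1$.

If $|s_0-t_0|\le L/2$, then \eqref{eq:escape} contradicts $q(t_1)=0$ or the
choice of $B$. The system \eqref{eq:sys} is invariant under
$(t,W)\mapsto(-t,-W)$, so the same reasoning applies backward in time. Hence
$|(\nu,W(t))|<B$ whenever $t\in I$, $|t-t_0|\le L/2$, and $\nu$ is maximal at
$t$. At almost all such times, $\Theta(q)'=(\nu,q')$. Therefore
\begin{equation}\label{eq:radial}
 \max\{\Theta(q),\delta/\eta\}\text{ is $2B$-Lipschitz on }
 I\cap[t_0-L/2,t_0+L/2].
\end{equation}

\emph{Step 2: The case $Q:=\Theta(q(t_0))\le2\delta/\eta$.}
With $s:=\min\{\sqrt\delta,L/2\}$, \eqref{eq:sys} gives
\[
 |W(t_0)|\le r+Cs+s^{-1}|q(t_0)-q(t_0-s)| .
\]
The last term is at most $CB$. For $s=L/2$ this follows from the definition
of $B$, and for $s=\sqrt\delta$ from \eqref{eq:radial}.

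\emph{Step 3: The case $Q>2\delta/\eta$.}
Let $L':=\eta Q/(8B)\le L/2$, and let $\nu$ be maximal at $t_0$. By
\eqref{eq:radial}, $|\Theta(q)-Q|\le\eta Q/4$ within distance $L'$ of $t_0$. In
particular, $q$ has no zero there, so $I':=[t_0-L',t_0+L']\subset I$. While
$\nu$ is admissible, \eqref{eq:mono} and $|(\nu,W(t_0))|<B$ give, on both sides
of $t_0$,
\[
 (\nu,q(t))\ge Q-2B|t-t_0|\ge(1-\eta/4)Q>(1-\eta)\Theta(q(t)).
\]
Hence $\nu$ is admissible on all of $I'$, and $-(\nu,W)$ is monotone there. Its
means over the two outer quarters of $I'$ have modulus at most
$C(r+Q/L')\le CB$. On the middle half $I''$ of $I'$, we conclude that
$\int_{I''}(\nu,v-u)\dt\le CB$.

Let $\Phi'$ be the set of minimizers of $(\nu,\cdot)$ on $\Phi$. On $I''$, the
values of $u$ lie in $\Phi'$. By Lemma~\ref{lem:norm}, $(\nu,\cdot)$ exceeds
its minimum by at least $\eta$ on $\Phi\setminus\Phi'$. The projection
$\tilde v$ of $v$ onto $\conv\Phi'$ thus satisfies
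$|v-\tilde v|\le C(\nu,v-u)$. For
$\widetilde W(t):=W(t_0)+\int_{t_0}^t(u-\tilde v)$, we obtain
$|q'+\widetilde W|\le CB$ on $I''$.

The space $E':=\operatorname{span}(\Phi'-\Phi')$ is orthogonal to $\nu$, so
$\dim E'<\dim E$. The projections of $q,\widetilde W,u,\tilde v$ onto $E'$
satisfy \eqref{eq:sys} on $I''$, with $\Pi_{E'}\Phi'$ and $CB$ in place of
$\Phi$ and $r$. There are only finitely many possible sets $\Phi'$, so the
induction hypothesis gives $|\Pi_{E'}W(t_0)|\le CB$. The component of
$\widetilde W$ orthogonal to $E'$ is constant. Integrating
$|q'+\widetilde W|\le CB$ over $I''$ bounds it by $CB$ as well. This proves
\eqref{eq:local}.
\end{proof}

\section{Global Optimality of Stationary Points}\label{sec:global}

\subsection{Uniqueness of the Stationary Point}

\begin{theorem}\label{thm:unique}
There is a constant $C_*\ge1$, depending only on $T,V,H,A,f,\Phi$, with the
following property. Suppose that $\|y_v-y_d\|_\infty\le\rho$ for some
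$v\in\UU$ and that
\[
 C_*(h+\rho)\le\beta\le1 .
\]
Then \eqref{eq:P} has exactly one stationary point, namely its global
minimizer. More generally, every $\xi$-stationary point $\tau$ with
$|\xi|_\infty\le\beta h$ satisfies
\begin{gather}
 \JJ_\beta(\sigma)\ge\JJ_\beta(\tau)+\xi\cdot(\sigma-\tau)
 +\frac\beta4|\sigma-\tau|_2^2\quad\forall\,\sigma\in\PP,\label{eq:growth}\\
 \|y_\tau-y_d\|_\infty+\max_{t\in[0,T]}\Big|\int_0^t(u_\tau-v)\Big|
 \le C\big(\rho+\sqrt{\beta h}\big).\label{eq:error}
\end{gather}
\end{theorem}

\begin{proof}
Let $q:=q_\tau$, $\Lambda:=\|q'\|_\infty$, $e:=y_\tau-y_v$, and
$W(t):=\int_0^t(u_\tau-v)$. The constants $C$ in this proof do not depend
on $C_*$. By Lemmas~\ref{lem:defect} and~\ref{lem:disp},
\begin{equation}\label{eq:delta}
 (u_\tau-\varphi,q)\le\delta:=C\,\frac h\beta\,(\beta+\Lambda)^2
 \quad\text{a.e., for all }\varphi\in\Phi .
\end{equation}
Thus \eqref{eq:cone} and \eqref{eq:eW} yield
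$\|y_\tau-y_d\|+\|e-W\|_\infty\le C(\rho+\sqrt\delta)$. In view of
\eqref{eq:qprime} and
\[
 q'+W=\big(q'+\Pi_E(y_\tau-y_d)\big)-\Pi_E(e-W)-\Pi_E(y_v-y_d),
\]
Lemma~\ref{lem:max} applies with $r=C(\rho+\sqrt\delta)$. It gives
\[
 \Lambda+\|W\|_\infty+\|y_\tau-y_d\|_\infty\le C(\rho+\sqrt\delta)
 \le C\big(\rho+\sqrt{\beta h}\big)+C\sqrt{h/\beta}\,\Lambda .
\]
Since $h/\beta\le1/C_*$, the last term can be absorbed if $C_*$ is large. This
proves \eqref{eq:error} and
\begin{equation}\label{eq:small}
 \Lambda+\|y_\tau-y_d\|_\infty\le C\beta/\sqrt{C_*}.
\end{equation}
By \eqref{eq:taylor}, \eqref{eq:lin}, and $\xi$-stationarity,
\begin{multline*}
 \JJ_\beta(\sigma)-\JJ_\beta(\tau)\ge\xi\cdot(\sigma-\tau)
 +\Big(\frac\beta2-C\Lambda\Big)|\sigma-\tau|_2^2\\
 +\Big(\frac12-C\|y_\tau-y_d\|\Big)\|y_\sigma-y_\tau\|^2 .
\end{multline*}
For large $C_*$, \eqref{eq:small} and $\beta\le1$ turn this into
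\eqref{eq:growth}. Hence every stationary point is a strict global minimizer.
A global minimizer exists by compactness, and it is stationary.
\end{proof}

\subsection{Proximal Gradient Method}

The algorithm of \cite{BMM} fixes $\gamma\in(0,1)$ and iterates
\begin{equation}\label{eq:alg}
 \tau^{k+1}=\Pi_\PP\big(\tau^k-L_k^{-1}\nabla\JJ_\beta(\tau^k)\big),
\end{equation}
where $L_k$ is the first of the numbers $1,2,4,\dots$ for which the objective
decreases by at least $\gamma L_k|\tau^{k+1}-\tau^k|_2^2$.

\begin{corollary}\label{cor:alg}
Under the assumptions of Theorem~\ref{thm:unique}, the iteration
\eqref{eq:alg} converges to the global minimizer of \eqref{eq:P} for every
$\tau^0\in\PP$. For $\varepsilon\in(0,1)$, we have
$\JJ_\beta(\tau^k)\le\min_\PP\JJ_\beta+\varepsilon$ as soon as
$k\ge C(n^6+n^3\log(1/\varepsilon))$, where $C$ also depends on $\gamma$.
\end{corollary}

\begin{proof}
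Since $\rho\le1$, \eqref{eq:eW} gives $\|y_u-y_d\|_\infty\le C$ on $\UU$. By
\eqref{eq:glip}, $\nabla\JJ_\beta$ is Lipschitz continuous with constant $Cn$,
so $1\le L_k\le Cn$. The point $\tau^{k+1}$ is $\xi^k$-stationary with
\[
 \xi^k:=\nabla\JJ_\beta(\tau^{k+1})-\nabla\JJ_\beta(\tau^k)
 -L_k(\tau^{k+1}-\tau^k).
\]
Hence $\Delta_k:=\JJ_\beta(\tau^k)-\min_\PP\JJ_\beta$ satisfies
$\Delta_k-\Delta_{k+1}\ge cn^{-2}|\xi^k|_2^2$. Because
$\Delta_0\le C(1+\beta n)$ and $\beta\ge h\ge c/n$, there are at most $Cn^6$
iterations with $|\xi^k|_2>\beta h$. In every other iteration,
\eqref{eq:growth} gives $\Delta_{k+1}\le|\xi^k|_2^2/\beta$, and therefore
$\Delta_k\ge(1+cn^{-3})\Delta_{k+1}$. This proves the bound. The iterates
converge by \eqref{eq:growth} with $\xi=0$.
\end{proof}

\subsection{Desired States That Are Not Attainable}

If $\rho$ is of order one, uniqueness can fail unless $\beta$ is of order one,
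see Theorem~\ref{thm:sharp}. For regular data, however, the additional
stationary points are harmless.

\begin{theorem}\label{thm:all}
Let \eqref{eq:R} hold and let $\beta\ge h$. Then every stationary point $\tau$
of \eqref{eq:P} satisfies
\[
 \JJ_0(\tau)\le\inf_\UU J+\widehat C\beta h
 \le\min_\PP\JJ_0+\widehat C\beta h .
\]
For equidistant $\tau^d$ and $\beta=h$, the error is $O(n^{-2})$.
\end{theorem}

\begin{proof}
Let $G(t):=\omega(t)-\min_a\omega_a(t)$. By \eqref{eq:taylor} with $f=0$, we
have $\JJ_0(\tau)-\inf_\UU J\le\int_0^TG\dt$. Lemmas~\ref{lem:pde}
and~\ref{lem:disp} give $\|q_\tau''\|_\infty\le\widehat C$ and
$d\le\widehat Ch$.

Let $t$ be interior to a proper cell $i$. Choose $j$ with $|j-i|<m$ such that
$\omega_j(t)$ is minimal. Let $\mathcal I$ consist of $i$, $j$, and the indices
of the proper cells between them, and put
\[
 s:=\max_{a,b\in\mathcal I}|\omega_a'(t)-\omega_b'(t)| .
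\]
The function $M_l-\omega_j$ is non-positive for $l=j$. On the way from cell $j$
to cell $i$, it has jumps of size at most $\widehat C\beta h$ and slopes of
size at most $s+\widehat Ch$. On proper cells it equals $\omega_l-\omega_j$.
Using $h\le\beta$, we get
\[
 0\le\omega_l(t)-\omega_j(t)\le\widehat C_1h(\beta+s)
 \quad\forall\,l\in\mathcal I .
\]
Set $\kappa:=2\widehat C_1h$. If $s\le\beta$, then $G(t)\le\kappa\beta$.
Otherwise, one of the at most $m^2$ functions $D=\omega_a-\omega_b$ satisfies
$|D(t)|\le\kappa|D'(t)|$ and $G(t)\le\kappa|D'(t)|$. It thus remains to show
that
\begin{equation}\label{eq:zeros}
 \int_{\{|D|\le\kappa|D'|\}}|D'|\dt\le\widehat C\kappa .
\end{equation}

Let $X:=D/\kappa$, $Y:=D'$, and $R:=\sqrt{X^2+Y^2}$. The function $XY/R$, set
to zero where $R=0$, is Lipschitz continuous and bounded by $|Y|$. Its
derivative vanishes almost everywhere on $\{R=0\}$, and elsewhere
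\[
 \Big(\frac{XY}{R}\Big)'=\frac{Y^4}{\kappa R^3}+\frac{X^3}{R^3}\,Y' .
\]
Integration gives
$\int_{\{R>0\}}Y^4R^{-3}\dt\le\kappa(2\max|Y|+\int_0^T|Y'|\dt)$. Since
$Y^4R^{-3}\ge2^{-3/2}|Y|$ where $|X|\le|Y|$ and $R>0$, \eqref{eq:zeros}
follows.
\end{proof}

\section{The Problem without Regularization}\label{sec:zero}

We now remove the bias caused by the Tikhonov term. The following assumption
applies to this section only.

\begin{assumption}\label{assu:star}
The interval $(0,T)$ is partitioned into intervals $I_1,\dots,I_K$ of length at
least $\ell$. On each of them, $u^*\in\UU$ is constant and equal to a vertex of
$\conv\Phi$. Moreover, one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $y_d=y_{u^*}$;
\item $m=2$, $f=0$, and $u^*$ minimizes $J$ on $\UU$.
\end{enumerate}
\end{assumption}

In case (a), the optimal adjoint state vanishes identically, so the usual
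transversality conditions for bang-bang controls fail. Desired states of this
type are used in the experiments of \cite{BMM}.

\begin{theorem}\label{thm:gap}
There is a constant $c_0>0$, depending only on $T,V,H,A,f,\Phi$, such that the
following holds under Assumption~\ref{assu:star}. If $\tau$ is stationary for
\textup{(P$_0$)} and $\JJ_0(\tau)\le J(u^*)+c_0\ell^3$, then $u_\tau=u^*$. In
case \textup{(a)}, the same conclusion holds for every stationary point with
$h(\tau)\le c_0\ell$.
\end{theorem}

\begin{proof}
Let $w:=u_\tau-u^*$, $W(t):=\int_0^tw$, $\varepsilon:=\|W\|$, and
$\varepsilon_j:=\|W\|_{L^2(I_j;H)}$. Let $\mu_j$ be the measure of
$\{t\in I_j\colon w(t)\ne0\}$.

\emph{Step 1: The measures $\mu_j$ are small.}
Since $u^*$ is a vertex on $I_j$, there is a linear functional $\zeta$ of norm
at most $C$ with $\zeta(\varphi-u^*)\ge1$ for all other $\varphi\in\Phi$. On
$I_j$, the function $\zeta(W)$ is non-decreasing, has slope at most $C$, and
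increases by at least $\mu_j$. So, for any $\tau\in\PP$,
\begin{equation}\label{eq:mu}
 \mu_j\le C\|W\|_\infty,\qquad
 \frac{\mu_j^3}{12}\le\int_{I_j}\zeta(W)^2\zeta(W)'\dt\le C\varepsilon_j^2 .
\end{equation}
In both cases,
$\JJ_0(\tau)-J(u^*)\ge\frac12\|y_\tau-y_{u^*}\|^2\ge c\varepsilon^2$. The first
hypothesis thus gives $\mu_j\le Cc_0^{1/3}\ell$. Under the second one, we apply
Theorem~\ref{thm:unique} with $\tau^d:=\tau$, $v:=u^*$, $\rho=0$, and
$\beta:=C_*h(\tau)$, noting that $\tau$ is stationary for this problem too.
Then \eqref{eq:error} and \eqref{eq:mu} give $\mu_j\le Cc_0\ell$. In either
case, $\mu:=\max_j\mu_j$ is as small a multiple of $\ell$ as we wish.

In particular, $\mu\le\ell/2$. Each $I_j$ therefore has an interior point $s_j$
near which $w$ vanishes and for which
$|W(s_j)|\le\varepsilon_j\sqrt{2/\ell}$.

\emph{Step 2: A pointwise bound.}
Let $z:=q_\tau-q_{u^*}$ and $D:=(w,z)$. In both cases, $z$ is the projected
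adjoint state of $u_\tau$ for the desired state $y_{u^*}$. Hence
Lemma~\ref{lem:pde} yields
\begin{equation}\label{eq:z}
 \|z'+W\|_\infty\le C\varepsilon,\qquad \int_0^TD\dt\ge c\varepsilon^2 .
\end{equation}
By Lemma~\ref{lem:defect} with $\beta=0$, the function $(u_\tau,q_\tau)$ has no
jumps. Let $t$ be an interior point of $I_j$ near which $w$ is constant and
non-zero. We choose a reference time $t'$ as follows.

In case (a), let $t':=s_j$. Here $z=q_\tau$, so $D$ is continuous in $I_j$ and
$D(t')=0$.

In case (b), consider the maximal subinterval of $I_j$ around $t$ on which
$w\ne0$, and let $t'$ be its endpoint closer to $s_j$. Since $m=2$, $w$ is
constant on this subinterval. The control $u_\tau$ switches at $t'$, so
$(w(t),q_\tau(t'))=0$. The minimum principle for $u^*$ gives
$(w(t),q_{u^*}(t'))\ge0$. Thus the one-sided limit of $D$ at $t'$ is
non-positive.

In both cases, we have $|W(t)-W(s_j)|\ge|W(t')-W(s_j)|$. In case (b), this
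holds because $W$ moves monotonically along a line on $I_j$. With oriented
integrals, \eqref{eq:z} now gives
\begin{align*}
 D(t)\le\int_{t'}^t(w,z')
 &\le-\tfrac12\Big[\,|W-W(s_j)|^2\Big]_{t'}^{t}
 +C(|W(s_j)|+\varepsilon)\mu_j\\
 &\le C(\varepsilon_j\ell^{-1/2}+\varepsilon)\mu_j .
\end{align*}

\emph{Step 3: Conclusion.}
We integrate this bound over $\{w\ne0\}$. Using
$\mu_j^2\le C\varepsilon_j\sqrt\mu$ and $K\le T/\ell$, we obtain
\[
 c\varepsilon^2\le
 C\sqrt\mu\sum_{j=1}^K(\varepsilon_j^2\ell^{-1/2}+\varepsilon\varepsilon_j)
 \le C\sqrt{\mu/\ell}\;\varepsilon^2 .
\]
For small $c_0$, this forces $\varepsilon=0$.
\end{proof}

\begin{corollary}\label{cor:exact}
Let Assumption~\ref{assu:star} hold, and let $\tau^d$ be equidistant. In case
\textup{(a)}, let $n\ge CK^{1/3}/\ell$ and $\beta=C_*h$. In case \textup{(b)},
assume \eqref{eq:R} and let $n\ge\widehat C\ell^{-3/2}$ and $\beta=h$. Here $C$
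and $\widehat C$ are sufficiently large. Start the iteration \eqref{eq:alg} for
\textup{(P$_0$)} at any stationary point of \eqref{eq:P}, or sufficiently close
to one. Then every accumulation point is a global minimizer of
\textup{(P$_0$)}, and $u_{\tau^k}\to u^*$ in $L^1(0,T;H)$.
\end{corollary}

\begin{proof}
Let $\tau$ be stationary for \eqref{eq:P}. In case (a), \eqref{eq:delta} and
\eqref{eq:small} give $\delta\le Ch^2$, while \eqref{eq:error} and
\eqref{eq:mu} give $\mu_j\le Ch$. By \eqref{eq:cone},
\[
 \JJ_0(\tau)\le C\delta\sum_j\mu_j\le CKh^3 .
\]
In case (b), Theorem~\ref{thm:all} gives
$\JJ_0(\tau)\le J(u^*)+\widehat Ch^2$. In both cases, the initial value thus
has objective less than $J(u^*)+c_0\ell^3$. The iteration decreases $\JJ_0$,
and $\xi^k\to0$ as in the proof of Corollary~\ref{cor:alg}. All accumulation
points are therefore stationary, and Theorem~\ref{thm:gap} applies to them.
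Compactness of $\PP$ gives the convergence of the controls.
\end{proof}

A step function as in Assumption~\ref{assu:star} may have about $T/\ell$
switchings, so in general $n$ must be at least of order $1/\ell$. We do not
know whether the additional factors $K^{1/3}$ and $\ell^{-1/2}$ are necessary.

\section{Sharpness of the Results}\label{sec:sharp}

In this section, $f=0$ and $\Phi=\{0,\varphi\}$ with $A\varphi\in H$. Moreover,
$n\ge4$ is even and $\tau^d_i=ih$ with $h=T/(n+1)$.

\begin{theorem}\label{thm:sharp}
There is a constant $c_*>0$ such that, for all such $n$ and all $\rho\ge0$,
there are $v\in\UU$ and $y_d$ with $\|y_v-y_d\|_\infty\le\rho$ and the
following property. For every $\beta$ with $0<\beta\le c_*(h+\rho)$, problem
\eqref{eq:P} has a local minimizer that is not global.
\end{theorem}

\begin{proof}
Let $a:=7h/4$, $b:=11h/4$, and $v:=\chi_{[a,b)}\varphi$. Let $\vartheta(t)$ be
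the distance from $t$ to $\{a,b,T\}$, taken with negative sign on $(a,b)$. Set
\[
 y_d:=y_v-c\rho(-\vartheta'\varphi+\vartheta A\varphi),
\]
with $c$ so small that $\|y_v-y_d\|_\infty\le\rho$. Then
$q_v=c\rho\vartheta\varphi$. If $\mu$ denotes the measure of $\{u_\tau\ne v\}$,
then \eqref{eq:taylor}, \eqref{eq:eW}, and the argument for \eqref{eq:mu} give
\[
 \JJ_0(\tau)-J(v)\ge c(\rho\mu^2+\mu^3)\quad\forall\,\tau\in\PP .
\]

Define $\sigma\in\PP$ by $(\sigma_3,\sigma_4):=(a,b)$ and
$\sigma_{2k-1}=\sigma_{2k}:=(2k-\frac12)h$ for $k\ne2$. Define $\sigma'$ in the
same way, with the first pair placed at $(a,b)$ instead of the second. Then
$u_\sigma=u_{\sigma'}=v$ and
$\JJ_\beta(\sigma')=\JJ_\beta(\sigma)-\beta h^2$.

For $\tau\in\PP$ with $|\tau-\sigma|_\infty\le h/10$, we have
\[
 \mu=|\tau_3-a|+|\tau_4-b|+\sum_{k\ne2}(\tau_{2k}-\tau_{2k-1}),
 \qquad(\sigma-\tau^d)\cdot(\tau-\sigma)\ge-\tfrac54h\mu .
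\]
Consequently,
\begin{align*}
 \JJ_\beta(\tau)-\JJ_\beta(\sigma)
 &\ge\tfrac\beta2|\tau-\sigma|_2^2+c(\rho\mu^2+\mu^3)-\tfrac54\beta h\mu\\
 &\ge\tfrac\beta2|\tau-\sigma|_2^2-\tfrac1{800}\beta h^2 .
\end{align*}
The last step is clear for $\mu\le h/1000$. For larger $\mu$, it follows from
$\beta\le c_*(h+\rho)$ with small $c_*$. The right-hand side is positive when
$|\tau-\sigma|_\infty=h/10$. A minimizer of $\JJ_\beta$ in this neighborhood of
$\sigma$ is therefore a local minimizer on $\PP$. Its value is at least
$\JJ_\beta(\sigma)-\beta h^2/800>\JJ_\beta(\sigma')$.
\end{proof}

\begin{example}\label{ex:half}
Let $v:=\varphi/2$ and $y_d:=y_v$, so that $\rho=0$.

(i) \emph{The order $n^{-2}$ is optimal.} For any $\tau\in\PP$, the primitive
$W$ of $u_\tau-v$ has slope $\pm\varphi/2$ on each cell. Hence
\[
 \JJ_0(\tau)\ge c\|W\|^2\ge c\sum_{i=0}^n(\tau_{i+1}-\tau_i)^3\ge cn^{-2},
\]
whereas $\inf_\UU J=0$. Note that \eqref{eq:R} holds if $y_0=0$.

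(ii) \emph{The objective is non-convex for all $\beta$ below a constant.} Let
$q_0$ belong to the control $u=0$, and put $\phi:=(\varphi,q_0)$. This function
is continuously differentiable, independent of $n$, and vanishes at $T$. It is
not identically zero, since $u=0$ is not optimal. Choose $t_0\in(0,T)$ with
$\phi'(t_0)\ne0$, and let $\tau_i:=t_0+is$ for small $s>0$.

With the unit vectors $e_i$, let $z=e_1-e_3$ or $z=e_2-e_4$. Then
$\tau\pm sz\in\PP$. By \eqref{eq:eW},
$\|y_{\tau\pm sz}-y_\tau\|=O(s^{3/2})$, and $y_\tau$ differs from the state of
$u=0$ by $O(s)$. Expanding $J$ around $u=0$, we find, for one of the two
choices of $z$,
\[
 \JJ_\beta(\tau+sz)+\JJ_\beta(\tau-sz)-2\JJ_\beta(\tau)
 =2(\beta-|\phi'(t_0)|)s^2+o(s^2).
\]
Thus $\JJ_\beta$ is non-convex for $\beta<|\phi'(t_0)|$, although it has only
one stationary point for $C_*h\le\beta\le1$.

(iii) \emph{The convexification of \cite{BMM} need not be exact.} Replace $v$
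by $\frac12\chi_{[h/2,T-h/2]}\varphi$, and again let $y_d:=y_v$. Then
$(\tau^d,v)$ is the midpoint of the two pairs $(\tau,u_\tau)$ with
$\tau=\tau^d\pm\frac h2(1,\dots,1)$. The convexified problem therefore has
value zero for every $\beta$. The argument in (i) still gives
$\min_\PP\JJ_\beta\ge cn^{-2}$.
\end{example}

\appendix

\section{Parabolic estimates}\label{app:pde}

\begin{proof}[Proof of Lemma~\ref{lem:pde}]
The function $x:=e-W$ solves
\[
 x'+Ax=-AW-(f(y_u)-f(y_v)),\qquad x(0)=0.
\]
The norms of $V$ and $H$ are equivalent on $E$, so the energy estimate gives
\[
 |x(t)|^2+\int_0^t\|x\|_V^2\le C\int_0^t|W|^2 .
\]
This is the first part of \eqref{eq:eW}. It also implies
$|W(t)|^2\le2|e(t)|^2+C\int_0^t|W|^2$, and Gronwall's lemma yields the second
part.

Testing the adjoint equation with $p_u$ gives
$\|p_u\|\le\|y_u-y_d\|/(\lambda-L_f)$. Since $A$ is symmetric, maximal
regularity in $H$ then gives $\|p_u\|_{C([0,T];V)}\le C\|y_u-y_d\|$. Testing
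the equation with elements of $E$ proves \eqref{eq:qprime}.

With $R:=f(y_v)-f(y_u)+f'(y_u)e$, we have $e'+Ae+f'(y_u)e=u-v+R$, and hence
\begin{equation}\label{eq:dual}
 \int_0^T(y_u-y_d,e)\dt=\int_0^T(q_u,u-v)\dt+\int_0^T(p_u,R)\dt .
\end{equation}
Since $|R|\le2L_f|e|$, the last integral has modulus at most
$\kappa\|y_u-y_d\|\|e\|$ with $\kappa:=2L_f/(\lambda-L_f)<1$. This is a
tangential cone condition in the sense of \cite{HNS95}. Inserting
$y_u-y_d=e+(y_v-y_d)$ and using Young's inequality gives \eqref{eq:cone}.

Assumption~\ref{assu:f} also gives $|R|\le K_f\|e\|_V^2$. By \eqref{eq:eW}, the
last integral in \eqref{eq:dual} thus has modulus at most
$C\|y_u-y_d\|\|e\|^2$, which proves \eqref{eq:taylor}. It vanishes if $f=0$.

The difference $p_u-p_v$ solves the adjoint equation at $y_u$ with right-hand
side $e-(f'(y_u)-f'(y_v))^*p_v$. The norm of this term in $L^2(0,T;V^*)$ is at
most $C(1+\|p_v\|_\infty)\|e\|_{L^2(0,T;V)}$, and \eqref{eq:qlip} follows.

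Under \eqref{eq:R}, the functions $y_u-y_d$ are bounded in
$H^1(0,T;H)\cap C([0,T];V)$, uniformly in $u$. The derivative $p_u'$ solves the
adjoint equation with right-hand side $(y_u-y_d)'$ and final value
$-(y_u-y_d)(T)$, so it is bounded in $C([0,T];V)$. For $\varphi\in E$, we have
\[
 (q_u'',\varphi)=\langle Ap_u'+Ay_u,\varphi\rangle+(y_d'-u,\varphi),
\]
which is uniformly bounded.
\end{proof}

\section{A norm adapted to the form functions}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Consider the finitely many subspaces $Z\neq\{0\}$ that are orthogonal
complements of subsets of $\Phi-\Phi$. They include $E$. Given
$\theta\in(0,\frac12)$, let $\NN_Z$ be the sphere in $Z$ of radius
$(1-\theta^{\dim Z})^{-1/2}$, and let $\NN:=\bigcup_Z\NN_Z$. Then
\[
 \Theta(x)=\max_Z\,(1-\theta^{\dim Z})^{-1/2}|\Pi_Zx|\in[\,|x|,2|x|\,].
\]

Let $|x|=1$, let $\nu\in\NN_Z$ satisfy $(\nu,x)=\Theta(x)$, and put
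$k:=\dim Z$. Then $\nu$ is a positive multiple of $\Pi_Zx$, and
$|\Pi_Zx|^2=(1-\theta^k)\Theta(x)^2$. In particular,
$|x-\Pi_Zx|^2\le\theta^k$.

Suppose that $z\in\Phi-\Phi$ is not orthogonal to $Z$, and let
$Z':=Z\cap z^\perp$. Then $|\Pi_{Z'}x|^2\le(1-\theta^{k-1})\Theta(x)^2$, also
for $k=1$. Hence $|\Pi_Zx-\Pi_{Z'}x|^2\ge\theta^{k-1}/2$. We fix $\theta$ so
small that $|\Pi_Zz|^2>2\theta|z|^2$ for all of the finitely many such pairs
$(Z,z)$. It follows that
\[
 |(\Pi_Zx,z)|=|\Pi_Zz|\,|\Pi_Zx-\Pi_{Z'}x|>\theta^{k/2}|z|
 \ge|(x-\Pi_Zx,z)| .
\]
So $(x,z)$ and $(\nu,z)$ are non-zero and have the same sign. By compactness,
there is $\eta>0$ such that they have the same sign and modulus at least
$2\eta$ whenever $|x|=1$, $\nu\in\NN_Z$, and $(\nu,x)\ge(1-\eta)\Theta(x)$.

If $z$ is orthogonal to $Z$, then $(\nu,z)=0$ on $\NN_Z$ and there is nothing to
prove. Homogeneity in $x$ completes the proof.
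\end{proof}

\end{document}
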